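# Sharp Greediness Limits for Actor-Critic Methods Applied to Smooth, Analytic and Tabular Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the softmax policy of a two time-scale actor-critic method may become greedy. The convergence proof of Holzleitner et al. lets the slope $\beta_n$ of the softmax grow only to a finite limit. We show that for smooth actors this restriction is necessary. For every unbounded schedule, however slow, we construct a problem with an exact critic and a single critical point on which learning fails, although it succeeds under every finite cap on the schedule. For real analytic actors the restriction can be lifted, and the exact condition is $\liminf \beta_n/\log n=0$. For tabular actors with unbounded parameters and horizon $H$, the logarithm has to be iterated exactly $H$ times. The analytic case rests on a Łojasiewicz-type bound for low temperatures, which we derive from transseries.

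## 1 Introduction

Optimal policies of finite Markov decision processes (MDPs) can be chosen deterministic, so it is natural to make a softmax policy greedier during learning. Holzleitner et al. (2020) build this into a convergence proof for actor-critic methods, including a variant of Proximal Policy Optimization (PPO). They multiply the outputs of the policy network by a slope $\beta_n$ and treat it as a controlled Markov process in the sense of Karmakar and Bhatnagar (2018). That theory needs a compact state space, so the slope stops at a finite value. They argue that some finite value suffices, but note that it depends on the task and is unknown in practice. The obvious remedy is to let $\beta_n\to\infty$ slowly. We ask when this is possible.

Earlier work suggests a logarithmic schedule with a small constant. This is the answer for simulated annealing (Hajek, 1988). Tabular SARSA converges under Boltzmann exploration whose slope is logarithmic in the visit counts (Singh et al., 2000). Conversely, slopes above $2\log n$ can cause linear regret in a bandit, because the best arm is abandoned (Cesa-Bianchi et al., 2017). Wagner et al. (2024) sharpen sigmoids during stochastic gradient descent, but their objective is an average against a density, which a finite MDP does not provide.

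At a fixed slope, tabular softmax policy gradient reaches an optimal policy. This is known for exact gradients (Agarwal et al., 2021), for sampled gradients in bandits (Mei et al., 2024), and for sampled gradients in finite-horizon MDPs (Robertson et al., 2025). It can take very long (Li et al., 2021). We know of no necessary and sufficient condition on a growing slope for a policy gradient method.

We give such conditions, and in none of our three settings is a small multiple of $\log n$ slow enough. Our contributions are that we:

- construct smooth actors that defeat any given unbounded schedule,
- construct polynomial actors that defeat $\beta_n=\varepsilon\log n$ for any given $\varepsilon>0$,
- prove a matching convergence theorem for all analytic actors, such as tanh networks of any depth,
- find the exact threshold for tabular actors at every horizon.

Section 2 states the results. Section 3 introduces the tools and proves the main theorem. Two auxiliary lemmas and the tabular case are proved in the appendix.

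## 2 The Main Results

### 2.1 Setting and Main Theorem

**Preliminaries.** We consider a finite undiscounted MDP with bounded rewards and at least two actions. The states form layers $1,\dots,H$. An episode starts at a random state of layer 1, and each action leads to the next layer or ends the episode. Every state is reachable with positive probability. The building blocks are as follows.

- The actor $\psi$ is a $C^\infty$ function of $\theta\in\mathbb R^d$. It defines the policy $\pi(i\mid s;\theta,\beta)\propto\exp(\beta\psi^i(s;\theta))$, with expected return $J(\theta,\beta)$. Gradients of $J$ refer to $\theta$.
- Episode $n\ge1$ is sampled from $\pi_n=\pi(\cdot\,;\theta_n,\beta_n)$. We write $d_n(s)$ for the probability of visiting $s$, $q_n$ for the action-values, $J_n=J(\theta_n,\beta_n)$, and $\mathfrak F_n$ for the history before the episode.
- The critic is a table $\omega(s,i)$. Its advantage estimate is $D_n(s,i)=\omega_n(s,i)-\sum_j\pi_n(j\mid s)\omega_n(s,j)$.

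Let the episode have states $S_t$, actions $A_t$ and returns-to-go $G_t$. The updates are

$$
\begin{aligned}
\theta_{n+1}&=\theta_n+a(n)\sum_t\nabla_\theta\log\pi_n(A_t\mid S_t)\,D_n(S_t,A_t),\\
\omega_{n+1}(S_t,A_t)&=(1-b(n))\,\omega_n(S_t,A_t)+b(n)\,G_t ,
\end{aligned}\tag{1}
$$

and the other entries of $\omega$ are unchanged. This is the Monte Carlo PPO variant of Holzleitner et al., with a tabular critic and their regularizer set to zero. Our $\beta_n$ is their $(z_1)_n$. Unless stated otherwise, we assume:

**(S1)** $a(n)=a_0n^{-\alpha}$ and $b(n)=b_0n^{-\gamma}$, where $a_0>0$, $0<b_0\le1$ and $\frac12<\gamma<\alpha<1$.

**(S2)** $\beta_1\ge1$ and $0\le\beta_{n+1}-\beta_n\le n^{-1+o(1)}$.

Then $\beta_n=n^{o(1)}$, and $\omega_n$ stays in a fixed cube.

For a compact box $V\subset\mathbb R^d$, put $J^*(\beta)=\max_VJ(\cdot,\beta)$. Let $\Omega_V$ be the event that $\theta_n\in V$ for all $n$. A problem is *regular on $V$* if, for every $\beta\ge1$, the function $J(\cdot,\beta)$ has exactly one critical point $\theta^*(\beta)$ in $V$, and this point is the unique maximizer on $V$ and has a negative definite Hessian. This is a strong form of the loss assumptions of Holzleitner et al., who also localize to a bounded set.

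A schedule is *safe* for a regular problem if, from every starting point, $J^*(\beta_n)-J_n\to0$ almost surely on $\Omega_V$.

The *tabular* actor is $\psi^i(s;\theta)=\theta(s,i)$, with no bound on $\theta$. Here a schedule is *safe* if, from every starting point, $J_n$ tends almost surely to the optimal return.

**Main Theorem.** Write $\log_H$ for the $H$-fold iterated logarithm.

**Theorem 1.** *Assume (S1) and (S2). The schedule $(\beta_n)$ is safe*

1. *for all regular problems with smooth actors if and only if $\sup_n\beta_n<\infty$;*
2. *for all regular problems with real analytic actors if and only if $\liminf_n\beta_n/\log n=0$;*
3. *for the tabular actor on all MDPs with $H$ layers and a unique optimal action in each state if and only if $\liminf_n\beta_n/\log_Hn=0$.*

The next three theorems give more precise statements.

### 2.2 Lower Bound for Smooth and Polynomial Actors

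This result needs neither (S1) nor (S2). It covers all actor learning rates admitted by Holzleitner et al.

**Theorem 2.** *Let $a(n)>0$ be non-increasing with $\sum a(n)^2<\infty$. Let $1\le\beta_n\to\infty$ with $\sup_n a(n)\beta_n<\infty$, and let $\delta\in(0,1)$. There are an MDP with one layer, three states, two actions and rewards in $\{0,1\}$, a smooth actor with two parameters, and boxes $V_0\subset V$ with non-empty interior, such that:*

1. *The problem is regular on $V$, $|\psi|\le1$ on $V$, and $J^*(\beta)\to1$ as $\beta\to\infty$.*
2. *If $\theta_1\in V$ and the critic starts at the true action-values, then it stays there and $\theta_n\in V$ for all $n$. This also holds for every smaller schedule.*
3. *If moreover $\theta_1\in V_0$, then $J_n\to\delta$ with probability at least $1-\delta$.*

*If $\beta_n\ge\varepsilon\log n$ for some $\varepsilon>0$ and all $n$, the actor can be chosen polynomial.*

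Under (S1) and (S2), Theorem 1 shows that the capped schedule $\min\{\beta_n,\bar\beta\}$ reaches the return $J^*(\bar\beta)$. Thus high caps give returns arbitrarily close to 1, while removing the cap gives $\delta$.

The failure does not come from a lack of exploration. For $\beta_n=\max\{1,\varepsilon\log n\}$, every action has probability at least $n^{-\varepsilon}/2$ for large $n$, and the critic is exact throughout.

### 2.3 Convergence for Analytic Actors

**Theorem 3.** *Let the actor be real analytic on a neighborhood of $V$, and let $\beta_n\to\infty$. Almost surely on $\Omega_V$:*

1. *The return $J_n$ converges.*
2. *If $\liminf\beta_n/\log n=0$, the distance from $\lim J_n$ to the set of critical values of $J(\cdot,\beta)$ on $V$ tends to zero as $\beta\to\infty$.*
3. *If $\beta_n=o(\log n)$ and the problem is regular, then $|\theta_n-\theta^*(\beta_n)|<e^{-\beta_n}$ for large $n$, and $\theta_n$, $\pi_n$ and $\omega_n$ converge.*

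The first two parts assume nothing about the critical points.

### 2.4 The Threshold for Tabular Actors

**Theorem 4.** *Consider the tabular actor.*

1. *If $\liminf\beta_n/\log_Hn=0$, then on every MDP with $H$ layers and unique optimal actions, $\pi_n$ tends almost surely to the optimal policy.*
2. *There is one such MDP, with $H$ states, two actions and optimal return 1, on which every other schedule fails. Starting from $\theta_1=0$ and $\omega_1=0$, with positive probability $J_n\le1/4$ for all large $n$.*

## 3 Tools and Proof of Theorem 1

The letter $C$ denotes constants that do not depend on $n$ or $\beta$ and may change from line to line.

### 3.1 The Model Theory: van den Dries, Macintyre, Marker and Miller

A *restricted analytic function* agrees on $[-1,1]^k$ with a function analytic near that cube, and is zero elsewhere. Let $\mathbb R_{\mathrm{an},\exp}$ be the ordered real field with all real constants, all restricted analytic functions, and $\exp$. We use the following published facts.

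**(F1)** This structure is o-minimal (van den Dries and Miller, 1994). Hence a definable subset of $\mathbb R$ is a finite union of points and intervals, and a bounded definable function of $\beta$ has a limit as $\beta\to\infty$. Definable families admit definable selections. Definable functions of one variable are piecewise $C^1$ and monotone, with a number of pieces that is bounded in each definable family (van den Dries, 1998).

**(F2)** The field $\mathbb T$ of logarithmic-exponential transseries is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries, Macintyre and Marker, 1997). Its construction has the following properties; see also Aschenbrenner et al. (2017, Appendix A).

- Its elements are real series $\sum c_{\mathfrak m}\mathfrak m$ over an ordered abelian group $\mathfrak M$ of monomials, which contains an element $x>\mathbb R$. The sign of a series is that of its leading coefficient.
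- It is a directed union of full Hahn fields, so it is closed under rescaling the coefficients of a series.
- Restricted analytic functions are evaluated by Taylor expansion.
- Write $f=f^{>}+c+f^{<}$, splitting the monomials into those above, equal to and below 1. Then $\exp(f^>)$ is a monomial, and $\exp f=\exp(f^>)\,e^c\sum_k(f^<)^k/k!$.

A general definable function can decay like the reciprocal of any fixed tower of exponentials. Our key lemma shows that a softmax produces only one exponential. Put $\mathsf e_\beta(y)=e^{\beta y}$ for $|y|\le1$ and $\mathsf e_\beta(y)=0$ otherwise. A *softmax formula* is a first-order formula built from $+,\cdot,<$, real constants, restricted analytic functions, the constant $\beta$ and the function $\mathsf e_\beta$. It may use any quantifiers, but does not quantify over $\beta$.

**Lemma 1.** *If one softmax formula defines a number $m(\beta)>0$ for all large $\beta$, then there is $C$ with $e^{-C\beta}\le m(\beta)\le e^{C\beta}$ for all large $\beta$.*

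*Proof.* By (F2), the formula with $\beta=x$ defines a unique positive element $m(x)\in\mathbb T$. Let $\mathfrak n$ be its leading monomial. Let $\mathfrak M_0$ consist of the monomials lying between $e^{-Cx}$ and $e^{Cx}$ for some real $C$. This is a convex subgroup, so $\mathfrak M/\mathfrak M_0$ is torsion-free.

Suppose $\mathfrak n\notin\mathfrak M_0$. Since the multiplicative group $\mathbb R_{>0}$ is divisible, there is a homomorphism $\chi:\mathfrak M\to\mathbb R_{>0}$ with $\chi=1$ on $\mathfrak M_0$ and $\chi(\mathfrak n)=2$. Consider the standard Hahn field automorphism

$$\Phi\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\chi(\mathfrak m)\,c_{\mathfrak m}\mathfrak m .$$

It preserves the order and infinite sums, and it fixes $\mathbb R$ and $x$. Hence it commutes with restricted analytic functions.

Let $|y|\le1$ and $f=xy$. The monomials of $f^>$ lie between 1 and $x$, so $\Phi$ fixes $f^>$. Since $|f^>|\le2x$, the monomial $\exp(f^>)$ lies in $\mathfrak M_0$ and is fixed too. The formula for $\exp$ in (F2) now gives $\Phi(\exp f)=\exp(\Phi f)$. Thus $\Phi$ commutes with $\mathsf e_x$.

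So $\Phi$ preserves every softmax formula and must fix $m(x)$. But it doubles the leading coefficient of $m(x)$, a contradiction.

Therefore $e^{-Cx}\le m(x)\le e^{Cx}$ for some real $C$. By (F1), the corresponding real inequality either holds for all large $\beta$ or fails for all large $\beta$. Failure would transfer to $x$ by (F2). ∎

For an analytic actor, $J$ and $\nabla J$ on $V$ are defined by softmax formulas. Indeed, $e^{\beta\psi}=\mathsf e_\beta(\psi/K)^K$ for any positive integer $K\ge\max_V|\psi|$.

We also need a quantitative Sard lemma in the spirit of Yomdin (1983) and Kurdyka (1998). It is proved in Appendix A.1.

**Lemma 2.** *Let the actor be analytic near $V$, and let $O$ be a non-empty open interval. There are $\ell\in O$ and $\varepsilon,c>0$ such that, for large $\beta$ and all $\theta\in V$, the inequality $|J(\theta,\beta)-\ell|\le2\varepsilon$ implies $|\nabla J(\theta,\beta)|>c$.*

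### 3.2 Stochastic Approximation with a Growing Slope

The next lemma replaces the compactness of the control. It is proved in Appendix A.2.

**Lemma 3.** *Let the actor be smooth, and take either $F_n=-J(\cdot,\beta_n)$ or $F_n=J^*(\beta_n)-J(\cdot,\beta_n)$. There is $\nu\in(0,1-\alpha)$ such that the following hold almost surely on $\Omega_V$. All inequalities are meant for large $n$.*

*(a) $E_n:=\frac12\sum_{s,i}d_n(s)\pi_n(i\mid s)\big(\omega_n(s,i)-q_n(s,i)\big)^2\le n^{-\nu}$.*

*(b) There are numbers $Y_n$ with $|Y_n-F_n(\theta_n)|\le n^{-\nu}$ and*

$$Y_{n+1}\le Y_n-a(n)\big(|\nabla F_n(\theta_n)|^2-n^{-\nu}\big).$$

*(c) Let $\rho_n\ge n^{-\nu/2}$ and $|\rho_{n+1}-\rho_n|\le n^{-1+o(1)}$. If $F_n(\theta_n)\ge\rho_n/2$ implies $|\nabla F_n(\theta_n)|^2\ge2n^{-\nu}$, then $F_n(\theta_n)\le3\rho_n$.*

### 3.3 Application to the Main Results

**Proof of Theorem 2.** Two states pull a parameter $u$ in opposite directions, and greediness shifts their balance towards $u=0$. A second parameter $v$ has to pass through $v=0$, where its speed is proportional to a *gate* $\phi(u)$. We choose $\phi$ so that the gate closes before $v$ passes. Flat functions are a classical source of counterexamples for gradient methods (see Absil et al., 2005). Here the flatness is adapted to the schedule.

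*Step 1: The problem.* Put

$$\kappa=\frac1{100\max\{1,\sup_na(n)\beta_n\}},\qquad B_n=\kappa\beta_n,\qquad\eta_n=a(n)B_n\le\frac1{100}.$$

The states $1,2,3$ have probabilities $\mu,\mu,1-\delta$, where $\mu=\delta/2$. Action $i\in\{0,1\}$ has reward $i$. A gate is a function $\phi\in C^\infty(\mathbb R)$ with $\phi(0)=0$ and $0<\phi'(u)\le u$ on $(0,1]$. For $\theta=(u,v)$, set $\psi^0=0$ and $\psi^1(s;\theta)=\kappa\Psi_s(\theta)$, where

$$\Psi_1=2-u^2,\qquad\Psi_2=4-(1-u)^2,\qquad\Psi_3=1-48\int_v^1\big(y^2+\phi(u)\big)(1-y)\,dy .$$

Let $V=[0,1]\times[-\frac12,1]$ and $V_0=[0,1]\times[-\frac12,-\frac14]$. On $V$ we have

$$1\le\Psi_1\le2,\qquad3\le\Psi_2\le4,\qquad-34\le\Psi_3\le1,\qquad\Psi_3\le-3\ \text{ if }v\le0.\tag2$$

With the logistic function $\sigma$ and $B=\kappa\beta$,

$$J=f(u)+(1-\delta)\,\sigma(B\Psi_3),\qquad f=\mu\sigma(B\Psi_1)+\mu\sigma(B\Psi_2).$$

Since $\sigma$ is increasing and concave on $[0,\infty)$, we have $f''<0$ on $[0,1]$. Also $f'(0)>0>f'(1)$, so $f$ has one critical point $u^*$, its maximizer.

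On $V$, the derivative $\partial_vJ$ vanishes only at $(0,0)$ and on the line $v=1$. In both cases $\partial_uJ=f'(u)$. So $(u^*,1)$ is the only critical point, and its Hessian is diagonal with negative entries. It is the unique maximizer because $\Psi_3=1$ exactly when $v=1$. Finally $J^*(\beta)\ge\sigma(B)\to1$. This proves part 1.

The rewards are deterministic, so an exact critic stays exact. Suppose episode $n$ has state $S$ and action $A$. Then (1) becomes

$$\theta_{n+1}=\theta_n+\eta_n\xi_n\nabla\Psi_S(\theta_n),\qquad\xi_n=\big(A-\sigma(B_n\Psi_S)\big)^2\in[0,1].$$

Given $\mathfrak F_n$ and $S$, the mean of $\xi_n$ is $\sigma'(B_n\Psi_S)$, which lies between $\frac14e^{-B_n|\Psi_S|}$ and $e^{-B_n|\Psi_S|}$. Dropping the index $n$, the three possible steps are:

- State 1: $u\mapsto u-2\eta\xi u$.
- State 2: $u\mapsto u+2\eta\xi(1-u)$.
- State 3: $u\mapsto u-24\eta\xi\phi'(u)(1-v)^2$ and $v\mapsto v+48\eta\xi(v^2+\phi(u))(1-v)$.

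Each preserves $V$, because $\eta\le1/100$, $\phi'(u)\le u$ and $\phi\le\frac12$. This proves part 2.

*Step 2: The parameter $u$ becomes small, whatever the gate.* Put $\lambda_n=\eta_ne^{-3B_n}$ and $t_n=1+\sum_{k<n}\lambda_k\le n$. For $r\in(0,1]$, let $N(r)\ge1$ be the least index such that $re^{B_n}\ge2^{13}+16/\mu$ for all $n\ge N(r)$. We claim

$$\sum_n\lambda_nt_n^2\,\mathrm P(u_n>r)\le Cr^{-8}N(r)^3,\tag3$$

where $C$ does not depend on $r$, $\phi$ or $\theta_1\in V$.

Let $z_n=(u_n-r/2)_+$ and $n\ge N(r)$. State 3 never increases $z_n$.

Suppose first that $z_n\ge2\eta_n$. State 1 decreases $z_n^8$ by at least $\eta_n\xi_nrz_n^7$. State 2 increases it by at most $8(2z_n)^7\cdot2\eta_n\xi_n$. By (2), the expected increment is at most

$$\mu\lambda_nz_n^7\big(2^{11}-re^{B_n}/4\big)\le-4\lambda_nz_n^8 .$$

If instead $z_n<2\eta_n$, then both the expected increment and $4\lambda_nz_n^8$ are at most $C\lambda_n\eta_n^7$. Since $na(n)^2\le\sum_ka(k)^2$, we have $\lambda_n\eta_n^7=a(n)^8B_n^8e^{-3B_n}\le Cn^{-4}$.

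Thus $m_n=\mathrm E[z_n^8]$ satisfies $m_{n+1}\le(1-4\lambda_n)m_n+Cn^{-4}$. Using $t_{n+1}^2\le(1+3\lambda_n)t_n^2$, we get

$$t_{n+1}^2m_{n+1}\le(1-\lambda_n)\,t_n^2m_n+Cn^{-2}.$$

Summation gives $\sum_{n\ge N(r)}\lambda_nt_n^2m_n\le N(r)^2+C$. Now $\mathrm P(u_n>r)\le(2/r)^8m_n$, and the terms with $n<N(r)$ contribute at most $N(r)^3$ to (3). The claim follows.

*Step 3: Choice of the gate.* By (3),

$$\Sigma:=\sum_n\lambda_nt_n^2\,\mathrm E[\phi(u_n)]\le C\int_0^1\phi'(r)\,r^{-8}N(r)^3\,dr .$$

The function $N$ is finite and non-increasing on $(0,1]$. For $k\ge0$, take a smooth function $h_k\ge0$ that is supported in $[2^{-k-2},2^{-k+1}]$ and positive on $[2^{-k-1},2^{-k}]$. Set $\phi'=\sum_k\varepsilon_kh_k$. If the $\varepsilon_k>0$ are small enough, the series converges with all its derivatives, $\phi$ is a gate, and the integral is as small as we wish.

If $\beta_n\ge\varepsilon\log n$, then $N(r)\le Cr^{-1/(\kappa\varepsilon)}$. In that case we can use $\phi(u)=cu^m$, with an integer $m\ge9+3/(\kappa\varepsilon)$ and a small $c>0$.

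Put $K=293+2\log(2/\delta)$ and choose $\phi$ so that $576K^2\Sigma\le\delta/2$.

*Step 4: The parameter $v$ stays negative.* Let $g_n=72\eta_n\xi_n$ if episode $n$ has state 3 and $v_n<0$, and let $g_n=0$ otherwise. Then $g_n\le0.72$, and (2) gives $\mathrm E[g_n\mid\mathfrak F_n]\le72\lambda_n$.

Put $\Gamma_n=\sum_{k<n}g_k$. Since $e^g\le1+2g$ on $[0,1]$, the process $\exp(\Gamma_n-144(t_n-1))$ is a supermartingale starting at 1. By the maximal inequality, with probability at least $1-\delta/2$ we have $5+2\Gamma_n\le Kt_n$ for all $n$. By Markov's inequality, $\sum_ng_n\phi(u_n)K^2t_n^2\le1/8$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$,

$$\sum_ng_n\phi(u_n)(5+2\Gamma_n)^2\le\tfrac18 .\tag4$$

On this event we show by induction that $v_n<0$ and

$$w_n:=-\frac1{v_n}\le4+2\Gamma_n+2\sum_{k<n}g_k\phi(u_k)(5+2\Gamma_k)^2\le5+2\Gamma_n .$$

This holds for $n=1$, since $\theta_1\in V_0$. Suppose it holds for $n$. As $1-v_n\le\frac32$,

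$$v_{n+1}\le v_n+g_n\big(v_n^2+\phi(u_n)\big)=v_n(1-y),\qquad y=g_n\big(1/w_n+\phi(u_n)w_n\big).$$

By (4) and $w_n\ge2$, we have $y\le0.36+\frac18<\frac12$. So $v_{n+1}<0$ and

$$w_{n+1}\le w_n(1+2y)=w_n+2g_n+2g_n\phi(u_n)w_n^2,$$

which completes the induction. By (2), $J_n\to2\mu=\delta$. ∎

**Proof of Theorem 3.** We fix a sample path on which Lemma 3 holds.

*Part 1.* Take $F_n=-J(\cdot,\beta_n)$ and suppose $\liminf J_n<\limsup J_n$. Apply Lemma 2 to the interval between these numbers. By Lemma 3(b), for large $n$ the sequence $-Y_n=J_n+o(1)$ does not decrease while it is within $\varepsilon$ of $\ell$. It also never falls by more than $\varepsilon$ in one step. So once it exceeds $\ell$ at a late time, it stays at least $\ell$. This contradicts $\liminf J_n<\ell<\limsup J_n$.

*Part 2.* Let $\ell=\lim J_n$. The distance in question, truncated at 1, is a definable function of $\beta$ and has a limit by (F1). Suppose this limit exceeds some $\varepsilon>0$. By compactness,

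$$m(\beta)=\min\big(\{1\}\cup\{|\nabla J(\theta,\beta)|:\theta\in V,\ |J(\theta,\beta)-\ell|\le\varepsilon\}\big)\tag5$$

is positive for large $\beta$. Lemma 1 gives $|\nabla J(\theta_k,\beta_k)|\ge e^{-C\beta_k}$ for large $k$.

Let $n\to\infty$ along a subsequence with $\beta_n=o(\log n)$. For $n/2\le k\le n$, the squared gradient is at least $e^{-2C\beta_n}\ge2k^{-\nu}$. By Lemma 3(b), $Y_k$ falls over this range by at least a constant times $n^{1-\alpha-\nu}$. This is impossible, because $Y_k$ is bounded.

*Part 3.* We apply Lemma 1 twice more, truncating minima at 1 as in (5). First, there is $C_1>0$ such that, for large $\beta$ and $\theta\in V$,

$$|\theta-\theta^*(\beta)|\ge e^{-\beta}\ \Longrightarrow\ J^*(\beta)-J(\theta,\beta)\ge e^{-C_1\beta}.$$

Second, for a fixed integer $M>C_1$ there is $C_2$ such that

$$J^*(\beta)-J(\theta,\beta)\ge\tfrac12e^{-M\beta}\ \Longrightarrow\ |\nabla J(\theta,\beta)|\ge e^{-C_2\beta}.$$

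Since $e^{\beta_n}=n^{o(1)}$, Lemma 3(c) applies with $\rho_n=e^{-M\beta_n}$. For large $n$ it gives $J^*(\beta_n)-J_n\le3e^{-M\beta_n}<e^{-C_1\beta_n}$, and hence $|\theta_n-\theta^*(\beta_n)|<e^{-\beta_n}$.

By (F1), $\theta^*(\beta)$ and $\pi(\cdot\,;\theta^*(\beta),\beta)$ converge as $\beta\to\infty$. The policy is $C\beta$-Lipschitz in $\theta$, so $\theta_n$ and $\pi_n$ converge, and therefore so does $q_n$. Finally $d_n(s)\pi_n(i\mid s)\ge e^{-C\beta_n}$, so Lemma 3(a) gives $\omega_n-q_n\to0$. ∎

**Proof of Theorem 1.** Suppose the schedule is bounded and the problem is regular. For $\varepsilon>0$, the set of $(\theta,\beta)\in V\times[1,\sup_n\beta_n]$ with $J^*(\beta)-J(\theta,\beta)\ge\varepsilon/2$ is compact, and $\nabla J\ne0$ on it. Lemma 3(c) with $\rho_n=\varepsilon$ shows that the schedule is safe.

Under (S1) and (S2), every unbounded schedule satisfies the hypotheses of Theorem 2. This gives part 1. If $\liminf\beta_n/\log n>0$, the polynomial case of Theorem 2 applies. If the lower limit is zero and $\beta_n\to\infty$, part 2 of Theorem 3 gives safety, since $J^*(\beta)$ is the only critical value. This gives part 2. Part 3 follows from Theorem 4, which is proved in Appendices A.3 and A.4. ∎

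**Conclusions and Outlook.** Finite greediness cannot be removed under smoothness assumptions alone. Analyticity allows unbounded greediness, with a threshold that does not depend on the architecture or the horizon as long as the parameters stay bounded. Our positive results use a tabular critic and polynomial learning rates. Neural critics, regularizers, ties between optimal actions in Theorem 4, and RUDDER are not treated here.

## A Appendix

### A.1 Proof of Lemma 2

Let $I(\beta,c)=\{J(\theta,\beta):\theta\in V,\ |\nabla J(\theta,\beta)|\le c\}$. For $y\in I(\beta,c)$, select a point $\theta(y)\in V$ with $J=y$ and $|\nabla J|\le c$, definably in $(y,\beta,c)$. By (F1), $I(\beta,c)$ splits into a uniformly bounded number of points and intervals on which $\theta(\cdot)$ is $C^1$ with monotone coordinates.

On such an interval, $1=\langle\nabla J,\theta'\rangle\le c|\theta'|$, so its length is at most $c\,d\operatorname{diam}V$. Hence $I(\beta,c)$ has total length at most $Lc$, with $L$ independent of $\beta$ and $c$.

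Fix $c$ so that $Lc$ is less than the length of $O$. By (F1), the number of components of $I(\beta,c)$ is eventually constant, and their endpoints converge as $\beta\to\infty$. The limiting closed intervals have total length at most $Lc$, so they miss some $\ell\in O$. A neighborhood of $\ell$ is then disjoint from $I(\beta,c)$ for all large $\beta$. ∎

### A.2 Proof of Lemma 3

**A general recursion.** Let $c(n)$ be $a(n)$ or $b(n)$, and consider

$$x_{n+1}=x_n-c(n)\big(\nabla F_n(x_n)+e_n+\xi_n\big).$$

Here $x_n$, $F_n$ and $e_n$ are $\mathfrak F_n$-measurable, and $\xi_n$ is a martingale difference. We make two assumptions, for some box $U$ and some $\nu_0>0$.

- Whenever $\theta_1,\dots,\theta_n\in V$, we have $x_n\in U$. Moreover $|\xi_n|$ and the first two derivatives of $F_n$ on $U$ are at most $C\beta_n^2$, with $C$ deterministic.
- Almost surely on $\Omega_V$, $|e_n|+\sup_U|F_{n+1}-F_n|/c(n)=O(n^{-\nu_0})$.

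Fix $0<\nu<\min\{\nu_0,\,1-\alpha,\,(2\gamma-1)/4\}$. We prove (b) and (c) with $x_n$ and $c(n)$ in place of $\theta_n$ and $a(n)$.

Let $\zeta_n=-c(n)\langle\nabla F_n(x_n),\xi_n\rangle$ if $\theta_1,\dots,\theta_n\in V$, and $\zeta_n=0$ otherwise. On $\Omega_V$, Taylor's formula gives, for large $n$,

$$F_{n+1}(x_{n+1})\le F_n(x_n)-c(n)|\nabla F_n(x_n)|^2+\zeta_n+c(n)n^{-\nu}.$$

The martingale $\sum n^{2\nu}\zeta_n$ converges, since $\sum n^{4\nu}c(n)^2\beta_n^8<\infty$. Summation by parts gives $\sum_{k\ge n}\zeta_k=O(n^{-2\nu})$. So $Y_n=F_n(x_n)+\sum_{k\ge n}\zeta_k$ satisfies (b).

For (c), put $W_n=Y_n-2\rho_n$ and let $n$ be large. If $Y_n\ge\rho_n$, then $F_n(x_n)\ge\rho_n/2$. Since $\nu<1-\alpha$, it follows that $W_{n+1}\le W_n-\frac12c(n)n^{-\nu}$. If $Y_n<\rho_n$, then

$$W_{n+1}\le-\rho_n+c(n)n^{-\nu}+n^{-1+o(1)}\le0 .$$

As $\sum c(n)n^{-\nu}=\infty$, eventually $W_n\le0$. This gives (c).

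**The critic.** Take $x_n=\omega_n$, $e_n=0$ and

$$F_n(\omega)=\tfrac12\sum_{s,i}d_n(s)\pi_n(i\mid s)\big(\omega(s,i)-q_n(s,i)\big)^2 .$$

Both $d_n$ and $q_n$ are polynomials in $\pi_n$. On $\Omega_V$,

$$|\pi_{n+1}-\pi_n|\le C\beta_{n+1}|\theta_{n+1}-\theta_n|+C(\beta_{n+1}-\beta_n)\le a(n)\,n^{o(1)}.$$

So the assumptions hold for any $\nu_0<\alpha-\gamma$. Call the resulting exponent $\nu_1$. Since

$$E_n=\tfrac12\langle\nabla F_n(\omega_n),\,\omega_n-q_n\rangle\le C|\nabla F_n(\omega_n)|,$$

part (c) with $\rho_n=n^{-\nu_1/3}$ gives $E_n\le3n^{-\nu_1/3}$.

**The actor.** Take $x_n=\theta_n$ and $F_n$ as in the lemma. By the policy gradient theorem,

$$e_n=-\sum_{s,i}d_n(s)\pi_n(i\mid s)\,\nabla\log\pi_n(i\mid s)\,\big(\omega_n(s,i)-q_n(s,i)\big).$$

The Cauchy–Schwarz inequality gives $|e_n|\le C\beta_n\sqrt{E_n}$. Since $|\partial_\beta J|\le C$ on $V$, we also have $\sup_V|F_{n+1}-F_n|\le n^{-1+o(1)}$. So the assumptions hold for any $\nu_0<\min\{\nu_1/6,\,1-\alpha\}$. The resulting $\nu$ satisfies (a), (b) and (c). ∎

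### A.3 Slow Greediness is Sufficient for Tabular Actors

We prove part 1 of Theorem 4. From now on, $\eta_n=a(n)\beta_n$. The conditional mean increments, or *drifts*, of $\theta_n(s,i)$ and $\omega_n(s,i)$ are, respectively,

$$\eta_nd_n(s)\pi_n(i\mid s)D_n(s,i)\qquad\text{and}\qquad b(n)d_n(s)\pi_n(i\mid s)\big(q_n(s,i)-\omega_n(s,i)\big).\tag6$$

Their martingale parts converge almost surely, because $\sum(\eta_n^2+b(n)^2)<\infty$. We fix a path on which they converge, and let constants depend on it.

Step 1 is a quantitative form of the infinite-sampling property of Mei et al. (2024) and Robertson et al. (2025). Step 2 adapts the elimination arguments of Agarwal et al. (2021) and Mei et al. (2024), with backward induction as in Robertson et al.

*Step 1: Each layer costs one logarithm.* Define

$$W_n(s)=\sum_{k<n}\eta_kd_k(s),\qquad N_n(s,i)=\sum_{k<n}\eta_kd_k(s)\,\pi_k(i\mid s)\big(1-\pi_k(i\mid s)\big).$$

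Fix $s$ and $i$, write $N_n=N_n(s,i)$, and drop $s$ from the other symbols. Since $|D_k(i)|\le C(1-\pi_k(i))$, we have $\theta_k(i)\ge-C(1+N_n)$ for all $k\le n$.

Let $j\ne i$ and $k\le n$. Let $l\le k$ be the last time with $\theta_l(j)>\theta_l(i)$, or $l=1$ if there is none. Then $\theta_l(j)\ge-C(1+N_n)$, and the drift at time $l$ is bounded. At times $l<m<k$,

$$\pi_m(j)\le\min\{\pi_m(i),1-\pi_m(i)\}\le2\pi_m(i)(1-\pi_m(i)).$$

So (6) gives $\theta_k(j)\ge-C(1+N_n)$ as well.

The update preserves $\sum_j\theta_k(j)$. Hence $|\theta_k(j)|\le C(1+N_n)$ for all $j$ and all $k\le n$. Up to time $n$, every action at $s$ therefore has probability at least $\exp(-C\beta_n(1+N_n))$. It follows that $W_n(s)\le N_n\exp(C\beta_n(1+N_n))$, and so

$$\log W_n(s)\le C\beta_n\big(1+N_n(s,i)\big).\tag7$$

In addition, $W_n(s')\ge p(s'\mid s,i)\,N_n(s,i)$, where $p$ is the transition probability.

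Let $n\to\infty$ along a subsequence with $\beta_n=o(\log_Hn)$. We claim that $\log W_n(s)\ge c\log_tn$ for all $s$ in layer $t$, with some $c>0$. For $t=1$ this follows from (S1). If it holds in layer $t$, then (7) gives

$$1+N_n(s,i)\ge c'\,\log_tn/\beta_n .\tag8$$

For $t<H$ the right side eventually exceeds $(\log_tn)^{1/2}$, which proves the claim in layer $t+1$. For every $t\le H$ the right side of (8) tends to infinity. Since $N_n(s,i)$ is monotone in $n$, we conclude that $N_n(s,i)\to\infty$ for all $s$ and $i$.

*Step 2: Backward induction.* Suppose $\pi_n$ tends to the optimal policy on all layers after that of $s$. Then $q_n(s,\cdot)$ tends to the optimal action-values $q^*(s,\cdot)$. We again drop $s$.

Put $h_n=b(n)d_n(s)\pi_n(i)\in[0,1]$. Since $b(n)\ge\eta_n$ for large $n$, Step 1 gives $\sum h_n=\infty$. Let $Z_n\to0$ be the sum of the martingale increments of $\omega(i)$ from time $n$ on. Then $\tilde\omega_n=\omega_n(i)+Z_n$ satisfies

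$$\tilde\omega_{n+1}=(1-h_n)\tilde\omega_n+h_n\big(q_n(i)+Z_n\big),$$

so $\omega_n(i)\to q^*(i)$. Hence there is $\Delta>0$ such that, for large $n$, $\omega_n(i)-\omega_n(j)\ge\Delta$ whenever $q^*(i)>q^*(j)$.

Let $i^*$ be the optimal action and $p_n=\pi_n(i^*)$. Then $D_n(i^*)\ge\Delta(1-p_n)$, so $\theta_n(i^*)\to\infty$ by (6) and Step 1. If $j\ne i^*$ and $\theta_n(i^*)\ge\theta_n(j)$, then

$$p_nD_n(i^*)-\pi_n(j)D_n(j)\ge\Delta\,p_n(1-p_n).\tag9$$

This is clear if $D_n(j)\le0$. Otherwise the left side is at least $p_n(D_n(i^*)-D_n(j))\ge\Delta p_n$.

Call $j\ne i^*$ *dominated* if $\theta_n(i^*)-\theta_n(j)\ge1$ infinitely often. The martingale tails vanish, so by (9) this difference eventually stays positive. By Step 1 it then tends to infinity, and thus $\pi_n(j)=o(p_n)$. If $j$ is not dominated, then $\theta_n(j)\to\infty$.

Suppose some suboptimal action is not dominated. Let $L$ be the set of such actions with the least value of $q^*$. The drift of $\sum_{j\in L}\theta_n(j)$ equals

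$$\eta_nd_n(s)\sum_{j\in L}\pi_n(j)\sum_{i\notin L}\pi_n(i)\big(\omega_n(j)-\omega_n(i)\big).$$

In the inner sum, $i^*$ contributes at most $-\Delta p_n$, the dominated actions contribute $o(p_n)$, and all remaining terms are negative. So the drift is eventually negative, which contradicts $\sum_{j\in L}\theta_n(j)\to\infty$. Hence every suboptimal action is dominated, and $p_n\to1$. ∎

### A.4 Slow Greediness is Necessary for Tabular Actors

We prove part 2 of Theorem 4, using a chain with states $1,\dots,H$ that starts in state 1.

- The action *stop* gives reward 0 and ends the episode.
- In a state $k<H$, the action *go* gives reward $-1$ and leads to $k+1$.
- In state $H$, the action *go* gives $-1$ or $2H+1$ with equal probability and ends the episode.

Then $q^*(k,\mathrm{go})=k$. So *go* is the unique optimal action everywhere, and the optimal return is 1.

Write $y_k(n)=\theta_n(k,\mathrm{stop})-\theta_n(k,\mathrm{go})$, $p_k(n)=\sigma(-\beta_ny_k(n))$ and $w_k(n)=\omega_n(k,\mathrm{go})$. The critic for *stop* stays zero, and $|w_k|\le2H+1$. A visit to state $k$ changes $y_k$ by $-2\eta_n(\mathbf 1_{\mathrm{go}}-p_k)^2w_k$. So the drift of $y_k$ is

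$$-2\eta_n\,p_1\cdots p_k\,(1-p_k)\,w_k .\tag{10}$$

Let $\Lambda_0(n)=n$ and $\Lambda_k=2\log(1+\Lambda_{k-1})$. Since $\Lambda_H(n)\sim2\log_Hn$ and $\liminf\beta_n/\log_Hn>0$, there is $\varepsilon>0$ with $\beta_n\ge\varepsilon\Lambda_H(n)$ for all $n$. Put $L=\max\{8H+6,\,2/\varepsilon\}$.

*Step 1: An unlucky start.* With positive probability, all episodes before time $n_0$ play only *go* and end with reward $-1$. Along this deterministic path, $w_k\le0$ and $y_k\ge0$. As $n_0\to\infty$, we have $w_k(n_0)\to-(H-k+1)$ and $y_k(n_0)\to\infty$. Choose $n_0$ so large that:

- $y_k(n_0)\ge L$ and $w_k(n_0)\le-\frac34$ for all $k$;
- $\eta_n\le1$ for all $n\ge n_0$;
- with conditional probability at least $\frac12$, the martingale parts of all $y_k$ and $w_k$, started at $n_0$, stay in $[-\frac18,\frac18]$ forever.

The last condition can be met by Doob's inequality. We work on the resulting event of positive probability.

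*Step 2: The last state never recovers.* Suppose $y_H(m)\ge L/2$ for $n_0\le m\le n$. We show that $y_H(n+1)\ge L/2$. Throughout, $m$ lies in this range.

First, $p_H(m)\le e^{-L/2}\le1/(4H)$, so the value of state $H$ is at most $\frac14$. By backward induction, $q_m(k,\mathrm{go})\le-\frac34$ for all $k<H$, and $J_m\le\frac14$.

Fix $k<H$, and let $Z_m$ be the martingale part of $w_k$. By (6), $w_k(m+1)-Z_{m+1}$ is a convex combination of $w_k(m)-Z_m$ and $q_m(k,\mathrm{go})-Z_m$. Hence $w_k(m)-Z_m\le-\frac58$ and $w_k(m)\le-\frac12$. The drift (10) is then positive, so $y_k(m)\ge L-1$ and $p_k(m)\le\frac12$.

For $0\le j\le H$, define

$$X_j(m)=\sum_{l=n_0}^{m-1}\eta_l\,p_1(l)\cdots p_j(l).$$

Using (10) again, we get $y_k(m)\ge X_k(m)/2$, and hence $p_k(m)\le e^{-X_k(m)/2}$. Since $e^{z/2}-1\le z$ on $[0,1]$,

$$e^{X_k(m+1)/2}-e^{X_k(m)/2}\le X_{k-1}(m+1)-X_{k-1}(m).$$

Summation gives $X_k(m+1)\le2\log(1+X_{k-1}(m+1))$. As $X_0(m+1)\le m$, we obtain $X_{H-1}(m+1)\le\Lambda_{H-1}(m)$.

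The growth of the slope now gives

$$p_H(m)\le e^{-\beta_mL/2}\le\big(1+\Lambda_{H-1}(m)\big)^{-\varepsilon L}\le\big(1+X_{H-1}(m+1)\big)^{-2}.$$

Therefore

$$X_H(n+1)\le\sum_{m=n_0}^n\frac{X_{H-1}(m+1)-X_{H-1}(m)}{\big(1+X_{H-1}(m+1)\big)^2}\le\int_0^\infty\frac{dz}{(1+z)^2}=1 .$$

By (10), $y_H(n+1)\ge L-1-2(2H+1)\ge L/2$. This completes the induction, and $J_n\le\frac14$ for all $n\ge n_0$. ∎
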